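# One Independent Cascade Model Can Lose a Polynomial Factor in Influence, While a Mixture of Two Loses at Most a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, He, Seo and Liu (2020) model true and fake news as a mixture of two Independent Cascade (IC) models and suggest adding further components. We bound what each step can gain for the influence function, the expected number of users that a seed set reaches. An approximating model must use the same $n$ users and be accurate on every seed set, but may choose any edges and probabilities. We exhibit a balanced two-component mixture that every single IC model misestimates by a factor $\Omega(n^{1/9})$ on some seed set. A factor $O(n^{1/4})$ is always attainable. For general mixtures, the optimal worst-case additive error of a single model is $(1/2+o(1))n$. In contrast, two components approximate every mixture within a factor $O(\log n)$. The lower bounds rest on a new inequality for IC models: if no user is very influential, then some large seed set has small influence.

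## 1 Introduction

Plans for containing misinformation depend on predicting how far a story will travel from a given set of accounts. Stories of different kinds travel differently, so the modeler must decide how many kinds to represent.

Sharma et al. (2020) use two IC components, one for true and one for fake content. They find that this mixture fits Twitter cascades better than a single IC model. From unlabeled live-edge graphs they learn a list of candidates, one of which approximates the components' influence functions. Their proof controls the additive error on all seed sets at once. They also propose further components, for types such as satire or political stance.

This leaves two questions about how far the model can be improved. Could one IC model, with well-chosen edges and probabilities, predict influence as well as the mixture? And how much can further components add? Both questions concern what the models can express, so more data or labels do not change the answers.

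### Contributions and Outline

All results concern expected cascade sizes, on a fixed set of $n$ users, uniformly over seed sets.

- In every IC model whose single users have influence at most $\chi$, some set of $s$ users has influence $O((n\chi(s+\chi)^2)^{1/3})$ (Theorem 1).
- One component can lose a factor $\Omega(n^{1/9})$ against two, and never needs to lose more than $O(n^{1/4})$ against any mixture (Theorem 2).
- One component can incur additive error $(1/8-o(1))n$ against two. Against general mixtures the tight bound is $(1/2+o(1))n$ (Theorem 3).
- Two components, with freely chosen edges, approximate every mixture within $O(\log n)$. They can be built from $n$ unlabeled live-edge graphs (Theorem 4).

## 2 Related Work

Kempe, Kleinberg and Tardos (2003) developed the live-edge view of diffusion. Narasimhan, Parkes and Singer (2015) study learning the influence function of one model. Hoffmann et al. (2020) recover mixtures of two graphs from cascades. These works estimate a model within a given class.

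The closest comparison of mixtures with single models is by Sadeh, Cohen and Kaplan (2020). They show that replacing a two-component mixture by its marginal edge probabilities can give large errors. They also reproduce a mixture's influence, for a given seed set, by an IC model on several copies of the users. Chen et al. (2020) compare IC with correlated diffusion having the same edge marginals. We know of no earlier lower bound that holds against all edges and probabilities on the same users. Devanur et al. (2013) study such approximations between other classes of submodular functions.

We borrow several tools. Lemma 5 is a weighted form of the decision-tree inequality of O'Donnell and Servedio (2007). Related fluctuation arguments appear in percolation (Aizenman, Kesten and Newman 1987; Hutchcroft 2020). Theorem 4 uses reverse reachable sets (Borgs et al. 2014) and the idea of sketching a coverage function by sampling (Badanidiyuru et al. 2012). The main new step is in Lemmas 6 and 7, which turn the influence of large seed sets into a lower bound on sensitivity.

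## 3 Diffusion Mixture Model

**Independent Cascade Model:** Let $V$ be a set of $n\ge4$ users. An IC model $\theta$ assigns a probability $p_e\in[0,1]$ to each ordered pair $e$ of distinct users. Each edge is independently *live* with probability $p_e$, and otherwise *blocked*. Let $K_S$ be the set reachable from $S$ by live edges, including $S$. The influence function is $\sigma_\theta(S)=\mathbb E|K_S|$. Let $R_w$ be the set of users that reach $w$, including $w$. Then
$$\sigma_\theta(S)=\sum_{w\in V}\Pr(R_w\cap S\neq\emptyset).\tag{1}$$

**Mixtures:** A mixture draws a component $\theta_i$ with probability $\pi^i$ and then a live-edge graph from it. Its influence function is $f=\sum_i\pi^i\sigma_{\theta_i}$. This function satisfies (1), is monotone and subadditive, and obeys $|S|\le f(S)\le n$. Every distribution on live-edge graphs is a mixture of deterministic IC models. In particular, mixtures include the influence functions of linear threshold and triggering models.

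**Problem Formulation:** The *distortion* between influence functions $f,g$ on $V$ is the least $C$ with $f(S)/C\le g(S)\le Cf(S)$ for all $S$. Their *additive error* is $\max_S|f(S)-g(S)|$. Given $f$, we seek the best $g$ with one or two components. The edges of $g$ need not be edges of $f$.

## 4 Limits of a Single Component

### Large Seed Sets with Small Influence

**Notation:** For an IC model, put
$$\chi=\max_v\sigma_\theta(\{v\}),\qquad \Phi(s)=\min_{|A|=s}\sigma_\theta(A).$$
Subadditivity gives $\Phi(s)\le\min(n,\chi s)$. Independence of the edges imposes a further constraint.

**Theorem 1.** *For every IC model on $n$ users and every integer $1\le s\le n$,*
$$\Phi(s)^3\le128\,n\chi\,(s+\chi)^2 .$$
*For each integer $1\le t\le(n/4)^{1/3}$, some model with $t/2\le\chi\le t$ attains this bound up to an absolute constant at $s=\lfloor n/(4t^2)\rfloor$.* (Proof in Appendix.)

The proof cuts one cascade into blocks of $s$ users in depth-first order. If every block has large influence, then the expected cascade size is very sensitive to the edge probabilities. But a short backward search determines whether a user is reached, and this limits the sensitivity.

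### A Two-Component Example

Split $V$ into $V_1,V_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$, and fix $1\le\mu\le n$. In $\theta_T$, each edge from $V_1$ to $V_2$ has probability $\mu/n$. In $\theta_F$, each edge from $V_2$ to $V_1$ has probability $\mu/n$. All other probabilities are zero, so every cascade ends after one round. Let $f_\mu=(\sigma_{\theta_T}+\sigma_{\theta_F})/2$. One half contains at least $|S|/2$ seeds, so
$$\tfrac12\lfloor n/2\rfloor\bigl(1-e^{-\mu|S|/(2n)}\bigr)\le f_\mu(S)\le(1+\mu)|S|.\tag{2}$$
Thus each user has influence $O(\mu)$, yet *every* set of at least $n/\mu$ users has influence $\Omega(n)$.

**Theorem 2.** *(a) For $\mu=n^{4/9}$, every IC model on $V$ has distortion at least $n^{1/9}/55$ from $f_\mu$.*

*(b) Every mixture on $V$ is within distortion $O(n^{1/4})$ of some IC model on $V$.* (Proof in Appendix.)

**Theorem 3.** *(a) For $\mu=n^{1/4}$, every IC model on $V$ has additive error at least $(1/8-o(1))n$ from $f_\mu$.*

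*(b) Some mixture, with the number of components unrestricted, has additive error at least $(1/2-o(1))n$ from every IC model on $V$. One fixed IC model has additive error at most $\lceil n/2\rceil$ from every mixture.* (Proof in Appendix.)

Part (a) limits extensions of the guarantee of Sharma et al. If fake content itself consists of two subtypes, there may be no parameter vector $\hat\theta_F$ whose influence function is uniformly within $n/9$ of the truth, for large $n$.

## 5 Approximation by Two Components

In the following construction, each user reads from others in one component and is read by others in the other.

**Algorithm 1.** *Input:* $n$ independent unlabeled live-edge graphs from a mixture, one assigned to each $v\in V$.

1. For each $v$, choose a uniformly random user $w$ and let $R^v$ be the set $R_w$ in the graph assigned to $v$.
2. In $\theta_T$, set $p_{uv}=1$ when $v\in V_2$ and $u\in R^v\cap V_1$.
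3. In $\theta_F$, set $p_{uv}=1$ when $v\in V_1$ and $u\in R^v\cap V_2$.
4. Set all other probabilities to zero and return the balanced mixture.

**Theorem 4.** *Let $f$ be the influence function of any mixture, and $g$ that of the output of Algorithm 1. With probability at least $1-1/n$, their distortion is at most $36\ln(2n)$. On the same event,*
$$\tfrac14-o(1)\le g(S)/f(S)\le\tfrac12+o(1)$$
*for seed sets with $f(S)/(|S|\ln n)\to\infty$.* (Proof in Appendix.)

## 6 Conclusion

For uniform approximation of influence on the same users, the second component of a diffusion mixture can gain a polynomial factor. All later components together gain at most a logarithmic factor.

### Discussion and Future Work

The additive bound for general mixtures is tight, but the multiplicative bounds do not match. The exponent for one component lies between $1/9$ and $1/4$, and we do not know whether two components need the logarithm.

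The seed sets witnessing our lower bounds depend on the approximating model, so we make no claim about average error under a fixed seed distribution. Theorem 4 preserves how many users are reached, not which ones. Further components may therefore still help with classifying cascades or choosing edges to block.

## Appendix

### Sensitivity and Cascade Forests

Fix an IC model and write $\sigma=\sigma_\theta$. By (1),
$$\sigma(y\mid U):=\sigma(U\cup\{y\})-\sigma(U)=\sum_w\Pr(y\in R_w,\ R_w\cap U=\emptyset).\tag{3}$$
This is nonincreasing in $U$. The value $\sigma(S)$ is a multilinear polynomial in the $p_e$. Writing $\partial_e=\partial/\partial p_e$, define the *sensitivity*
$$D(S)=\sum_e p_e(1-p_e)\,\partial_e\sigma(S).$$

Fix an order on the edges. The *backward search* from $w$ starts with only $w$ discovered. It repeatedly tests the first untested edge from an undiscovered user to a discovered user, and discovers the tail if that edge is live. It stops once a user of $S$ is discovered or no such edge remains.

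Let $N_w(S)$ be the number of users it discovers other than $w$, and put $Q(S)=\sum_w\mathbb E N_w(S)$. Enlarging $S$ can only stop the search earlier, so $Q$ is nonincreasing. Also,
$$Q(S)\le\sum_w\mathbb E|R_w|=\sum_v\sigma(\{v\})\le n\chi.\tag{4}$$

**Lemma 5.** $D(S)^2\le\sigma(S)\,Q(S)$.

*Proof.* Fix $w$. The search determines $I=\mathbf 1[R_w\cap S\ne\emptyset]$. Let $x_e$ indicate that $e$ is live and $\xi_e$ that it is tested. Put $M=\sum_e\xi_e(x_e-p_e)$. Neither $\xi_e$ nor $(1-\xi_e)I$ depends on $x_e$, so
$$\sum_e p_e(1-p_e)\,\partial_e\mathbb EI=\sum_e\mathbb E[I(x_e-p_e)]=\mathbb E[IM].$$
Taken in the order of testing, the terms of $M$ are martingale differences. Hence
$$\mathbb EM^2=\mathbb E\sum_e\xi_ep_e(1-p_e)\le\mathbb E\sum_e\xi_ex_e=\mathbb EN_w(S).$$
Cauchy–Schwarz gives $\mathbb E[IM]\le(\mathbb EI\cdot\mathbb EN_w(S))^{1/2}$. Sum over $w$ and apply Cauchy–Schwarz again. ∎

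A *cascade forest for $S$* assigns to each live-edge graph a forest $\Gamma$ of live edges, directed away from the roots. A vertex of $\Gamma$ must be a root exactly when it lies in $S$. The forest need not contain all of $S$.

For $y\in\Gamma$, let $\mathrm{Anc}(y)$ be its set of proper ancestors, and let $\tau(y)$ be the size of its subtree, including $y$. Put
$$a(y)=\sigma\bigl(y\mid S\cup\mathrm{Anc}(y)\bigr).$$
This is the deterministic function (3) evaluated at a random set.

**Lemma 6.** *Every cascade forest for $S$ satisfies $\mathbb E\sum_{y\in\Gamma}a(y)\le D(S)$.*

*Proof.* For $B$ disjoint from $S$, let $c(B)$ count the $y\in\Gamma\cap B$ with $\mathrm{Anc}(y)\cap B=\emptyset$. By (3),
$$\mathbb E\sum_{y\in\Gamma}a(y)=\sum_w\ \sum_{B:\,B\cap S=\emptyset}\Pr(R_w=B)\;\mathbb Ec(B).\tag{5}$$

Let $E_{B,u}$ be the event that $S$ reaches $u$ by a live path inside $V\setminus B$. A counted vertex $y$ is not a root. Its parent $u$ lies outside $B$, the edge $(u,y)$ is live, and $E_{B,u}$ holds. The last two events are independent, so
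$$\mathbb Ec(B)\le\sum_{u\notin B,\ y\in B}p_{uy}\Pr(E_{B,u}).$$

The event $R_w=B$ depends only on edges with head in $B$. It is therefore independent of $E_{B,u}$, and (5) is at most
$$\sum_w\sum_{e=(u,y)}p_e\sum_{B:\ y\in B,\ u\notin B,\ B\cap S=\emptyset}\Pr(R_w=B,\ E_{B,u}).$$

The events in the inner sum are disjoint. On each of them, $e$ is blocked and $S$ does not reach $w$, but $S$ would reach $w$ if $e$ were made live. That situation has probability $(1-p_e)\,\partial_e\Pr(w\in K_S)$. Summing over $e$ and $w$ gives $D(S)$. ∎

**Lemma 7.** *If $\sigma(S)\le\Phi(s)$, every cascade forest for $S$ satisfies*
$$\bigl(\mathbb E|\Gamma|-s\bigr)\bigl(\Phi(s)-\sigma(S)\bigr)\le 2sD(S)+\mathbb E\sum_{y\in\Gamma}a(y)\tau(y).$$

*Proof.* Fix an outcome. List the vertices of $\Gamma$ in depth-first preorder, and take $\lfloor|\Gamma|/s\rfloor$ consecutive blocks of $s$ vertices. For a block $A$, let $\bar A$ consist of $A$ and all its ancestors.

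Add the vertices of $\bar A$ to $S$ in preorder. Each vertex $y$ comes after its ancestors, so it raises $\sigma$ by at most $a(y)$. Thus
$$\Phi(s)-\sigma(S)\le\sigma(S\cup\bar A)-\sigma(S)\le\sum_{y\in\bar A}a(y).$$

A vertex $y$ lies in $\bar A$ exactly when its subtree meets $A$. That subtree is an interval of the preorder, so it meets at most $2+\tau(y)/s$ blocks. Summing over blocks,
$$\bigl(|\Gamma|/s-1\bigr)\bigl(\Phi(s)-\sigma(S)\bigr)\le\sum_{y\in\Gamma}a(y)\bigl(2+\tau(y)/s\bigr).$$
Multiply by $s$, take expectations and apply Lemma 6. ∎

We also need a standard estimate for subcritical random graphs.

**Lemma 8.** *Let $t\ge1$ and $t^3\le N/4$. On $N$ users, give every edge probability $p=(1-1/t)/N$. Then $\sigma(S)\le t|S|$ for all $S$, and $\sigma(S)\ge t|S|/2$ when $|S|\le N/(4t^2)$.*

*Proof.* The size $Z=|K_S|$ is dominated by the total progeny of $|S|$ independent branching processes with offspring law $\mathrm{Bin}(N,p)$. Each has total progeny of mean $t$ and variance at most $t^3$. Hence $\mathbb EZ\le t|S|$. For $|S|\le N/(4t^2)$, we also get
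$$\mathbb EZ^2\le t^2|S|^2+t^3|S|\le N|S|/2.$$

Process the active users one at a time. A step that begins with $j$ active users activates $p(N-j)$ more in conditional expectation. There are $Z$ steps, and always $j\le Z$. Therefore
$$\mathbb EZ\ge|S|+p\,\mathbb E[Z(N-Z)]\ge|S|+(1-1/t)\,\mathbb EZ-\mathbb EZ^2/N.$$
Rearranging gives $\mathbb EZ\ge t|S|/2$. ∎

### Proof for Theorem 1

Write $\Phi=\Phi(s)$. If $\Phi\le8(s+\chi)$, the inequality follows from $\Phi\le n$ and $\chi\ge1$. So assume $\Phi>8(s+\chi)$.

Adding users one at a time raises $\sigma$ from $0$ to $n$ in steps of at most $\chi<\Phi/8$. Hence some $S$ has $3\Phi/8\le\sigma(S)\le\Phi/2$.

Let $\Gamma$ be the breadth-first forest of $K_S$, with $S$ as layer $0$. The parent of a vertex is its lowest-numbered live in-neighbor in the previous layer.

Expose the outgoing edges of layers $0,\dots,r-1$. This determines layer $r$, and determines $a(y)$ for each $y$ in it. The unexposed edges remain independent with their original probabilities. The subtree of such a $y$ uses only unexposed edges, so its conditional expected size is at most $\sigma(\{y\})\le\chi$. Summing over $r$ and using Lemma 6,
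$$\mathbb E\sum_y a(y)\tau(y)\le\chi\,\mathbb E\sum_y a(y)\le\chi D(S).$$

We have $\mathbb E|\Gamma|-s\ge\Phi/4$ and $\Phi-\sigma(S)\ge\Phi/2$. Lemma 7, Lemma 5 and (4) give
$$\Phi^2/8\le(2s+\chi)D(S)\le2(s+\chi)\sqrt{\Phi n\chi/2}.$$
Squaring proves the inequality.

For tightness, use Lemma 8 with $N=n$. Then $t/2\le\chi\le t\le s$ and $s\ge n/(8t^2)$, so
$$\Phi(s)^3\ge t^3s^3/8\ge nts^2/64\ge n\chi(s+\chi)^2/256.\qquad∎$$

### Proof for Theorem 2

**(a)** Suppose an IC model has distortion $C\le n^{1/9}$ from $f_\mu$; otherwise there is nothing to prove. Take $s=\lceil n^{5/9}\rceil$. By (2),
$$\chi\le2Cn^{4/9},\qquad s+\chi\le4n^{5/9},\qquad\Phi(s)\ge\frac{n(1-e^{-1/2})}{5C}\ge\frac n{13C}.$$
Theorem 1 gives $n^3/(13C)^3\le4096\,C\,n^{23/9}$. Since $13^3\cdot4096<55^4$, we obtain $C\ge n^{1/9}/55$.

**(b)** The model without edges has distortion at most $n$, so we may assume $n$ is large. Put $t=n^{1/4}$ and $H=\{v:f(\{v\})\ge t^2\}$. Monotonicity and subadditivity give the middle column below. We construct a model satisfying the last column, which yields distortion $O(t)$.

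| Seed set | Bounds on $f(S)$ | Bounds on $\sigma(S)$ |
|---|---|---|
| meets $H$ | $\max(t^2,\lvert S\rvert)\le f\le t^4$ | $\Omega(t^3)\le\sigma\le O(t^3+t\lvert S\rvert)$ |
| misses $H$ | $\lvert S\rvert\le f\le\min(t^2\lvert S\rvert,t^4)$ | $\Omega(\min(t\lvert S\rvert,t^3))\le\sigma\le O(t\lvert S\rvert)$ |

*Case $|H|\ge n/2$.* Join $\lceil t^3\rceil$ users of $H$ in a directed cycle with probability-one edges, and fix a user $z$ on it. Every other user of $H$ points to $z$ with probability $1$. Every user outside $H$ points to $z$ with probability $t^{-2}$.

A set meeting $H$ reaches exactly itself and the cycle. A set missing $H$ has influence $|S|+\lceil t^3\rceil(1-(1-t^{-2})^{|S|})$. Both rows follow.

*Case $|H|<n/2$.* Put the model of Lemma 8 on the $N>n/2$ users outside $H$. Among them fix a set $U$ of size $\lfloor N/(4t^2)\rfloor=\Theta(t^2)$. Every user of $H$ points to all of $U$ with probability $1$.

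A set meeting $H$ has influence between $t|U|/2$ and $t(|S|+|U|)$. A set missing $H$ has influence between $t\min(|S|,|U|)/2$ and $t|S|$. Again both rows follow. ∎

### Proof for Theorem 3

Put $r=\lceil n^{2/3}\rceil$, $b=n/r$ and $s=\lceil n^{4/5}\rceil$. We first show that every IC model has sets $X,A$ with
$$|X|\le2r,\qquad|A|=s,\qquad\sigma(A)-\sigma(X)\le O(n^{59/60}).\tag{6}$$

**Choosing $X$.** Let $X_0$ be a uniformly random set of $r$ users. Fix $w$ and a live-edge graph, and extend the discovery order of the unstopped backward search to an order on $V$. Then $N_w(X_0)$ is at most the number of users preceding the first member of $X_0$. That number has mean $(n-r)/(r+1)\le b$. So we can fix $X_0$ with $Q(X_0)\le nb$.

Starting from $X_0$, repeatedly add any user whose marginal influence exceeds $b$. Since $\sigma\le n$, there are at most $r$ additions. The resulting set $X$ has $|X|\le2r$ and $\sigma(y\mid X)\le b$ for all $y$. By Lemma 5, $D(S)\le n\sqrt b$ for every $S\supseteq X$.

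**Choosing $A$.** Let $A$ attain $\Phi(s)$, and put $\Delta=\Phi(s)-\sigma(X)$. If $\Delta\le8(s+b)$, then (6) holds. Otherwise, adding users one at a time gives $S\supseteq X$ with
$$3\Delta/8\le\sigma(S)-\sigma(X)\le\Delta/2.$$

No live edge leaves $K_X$. Hence $K_S\setminus K_X$ is spanned by a breadth-first forest $\Gamma$ rooted at $S\setminus K_X$. This is a cascade forest for $S$, with $\mathbb E|\Gamma|=\sigma(S)-\sigma(X)$.

Each $a(y)$ is at most $b$, and the subtree of $y$ lies in $K_{\{y\}}\setminus K_X$. Therefore
$$\mathbb E\sum_{y\in\Gamma}a(y)\tau(y)\le b\sum_{y\in V}\sigma(y\mid X)\le nb^2.$$
Lemma 7 gives $\Delta^2/8\le2sn\sqrt b+nb^2=O(n^{59/30})$, which proves (6).

By (6), the additive error from any $f$ is at least $(f(A)-f(X))/2-O(n^{59/60})$.

**(a)** For $\mu=n^{1/4}$, (2) gives $f_\mu(X)=O(n^{11/12})$. Since $\mu s/n\ge n^{1/20}$, it also gives $f_\mu(A)\ge(1/4-o(1))n$.

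**(b)** Let $d=\lceil n^{1/4}\rceil$. Choose $\lfloor n/d\rfloor$ disjoint groups of $d$ users uniformly at random, and make exactly the edges inside groups live. This is a mixture of deterministic IC models. It satisfies
$$f(X)\le d|X|=o(n),\qquad f(A)\ge(n-d)\bigl(1-(1-s/n)^d\bigr)=n-o(n),$$
which gives the lower bound.

For the upper bound, fix a set $U$ of $\lfloor n/2\rfloor$ users. Give every edge with head in $U$ probability $1$, and all other edges probability $0$. Then $\sigma(S)=|S\cup U|$ for nonempty $S$. Since $|S|\le f(S)\le n$, the error is at most $\lceil n/2\rceil$. ∎

### Proof for Theorem 4

Fix a nonempty $S$ and write $S_i=S\cap V_i$. Put
$$Y=|\{v\in V_2:R^v\cap S_1\ne\emptyset\}|+|\{v\in V_1:R^v\cap S_2\ne\emptyset\}|.$$
Both components stop after one round, so
$$\max(|S|,Y/2)\le g(S)\le|S|+Y/2.\tag{7}$$

The variable $Y$ is a sum of independent indicators. By (1), its mean is $\lambda=(|V_2|f(S_1)+|V_1|f(S_2))/n$. Subadditivity and monotonicity give
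$$\frac{f(S)}3\le\frac{\lfloor n/2\rfloor}{n}f(S)\le\lambda\le f(S).\tag{8}$$

Let $L=2\ln(2n)$ and $\ell=L|S|$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|Y-\lambda|\le\sqrt{2\lambda\ell}+2\ell/3\le\lambda/2+2\ell.\tag{9}$$
Summed over all nonempty $S$, the failure probability is at most $2\sum_{j\ge1}n^j(2n)^{-2j}\le1/n$.

Assume (9) holds for all $S$. By (7) and (8),
$$f(S)\le6Y+12\ell\le(12+12L)\,g(S)\le18L\,g(S),$$
$$g(S)\le|S|+3\lambda/4+\ell\le(2+L)f(S).$$
So the distortion is at most $18L=36\ln(2n)$.

If $f(S)/(|S|\ln n)\to\infty$, then $\ell$ and $|S|$ are $o(\lambda)$. Now (7) and (9) give $g(S)=(1/2+o(1))\lambda$, and (8) completes the proof. ∎
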